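\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\At}{\mathit{At}}
\newcommand{\LSM}{\mathit{LSM}}
\newcommand{\GSM}{\mathit{GSM}}
\newcommand{\CSAT}{\mathit{CSAT}}
\newcommand{\LM}{\mathit{LM}}
\newcommand{\horn}{\mathit{horn}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\sat}{\mathit{sat}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\vph}{\varphi}
\newcommand{\n}{\mathbf{not}}
\newcommand{\collapse}{\mathrm{coNP}\subseteq\mathrm{NP/poly}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Counting large stable models in golden-ratio time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rule of a normal logic program is {\em idle} for a stable model if its body
is false in that model. A stable model of a program $P$ with at least $|P|-k$
atoms has at most $k$ idle rules. We ask how fast the stable models with at
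most $k$ idle rules can be counted. There may be $2^k$ of them, yet we count
them in time $O(k^2m\vph^k)$, where $m$ is the size of the program and
$\vph=1.618\ldots$ is the golden ratio. We prove that the base $\vph$ can be
lowered if and only if the satisfying assignments of Boolean circuits with $n$
inputs and size $s$ can be counted in time $c^ns^{O(1)}$ for some $c<2$. For
stable models with at least $|P|-k$ atoms we also give a count-preserving
kernel of size $O(k^2)$, whose exponent is optimal unless $\collapse$. These
models can therefore be counted in time $O(m+k^4\vph^k)$ on a word RAM. This
improves Truszczy\'nski's $O(2^{k+k^2}m)$ bound for deciding their existence
and answers his question about a running time of the form $O(m+f(k))$.
\end{abstract}

\section{Introduction}

Deciding whether a propositional logic program has a stable model \cite{gl88}
is NP-complete, and much work has gone into finding parameters that confine the
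difficulty. One of the earliest is due to Truszczy\'nski \cite{tru02}. A stable
model cannot have more atoms than the program has rules, and he showed that
models within $k$ of this limit can be found in linear time for each fixed $k$.
In this paper we study how the cost depends on $k$, and we do so for the harder
task of counting.

We first fix terminology. A {\em rule} $r$ has the form
\[
a\leftarrow b_1,\ldots,b_s,\n(c_1),\ldots,\n(c_t).
\]
We write $h(r)=a$, $b^+(r)=\{b_1,\ldots,b_s\}$ and
$b^-(r)=\{c_1,\ldots,c_t\}$, and we regard bodies as sets of literals. A
{\em program} $P$ is a finite list of rules, possibly with repetitions. It has
$|P|$ rules, the set of atoms $\At(P)$ and the set of heads $h(P)$. Its
{\em size} $m$ is the number of occurrences of atoms in it. Erasing all negated
atoms gives a Horn program $\horn(P)$. The least model of a Horn program $Q$ is
denoted by $\LM(Q)$ and is computable in linear time \cite{dg84}.

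A set of atoms $M$ {\em blocks} $r$ if $M\cap b^-(r)\neq\emptyset$. The
{\em reduct} $P^M$ is obtained by applying $\horn$ to the rules not blocked by
$M$, and $M$ is a {\em stable model} of $P$ if $M=\LM(P^M)$. A rule is
{\em generating} for $M$ if $M$ satisfies its body, and {\em idle} otherwise.
Let $G(P,M)$ consist of the generating rules. We use two standard facts.
\begin{description}
\item[(S1)] $M$ is a stable model of $P$ if and only if
$M=\LM(\horn(G(P,M)))$. In that case $M=h(G(P,M))$. In particular, rules idle
for $M$ have no bearing on the stability of $M$.
\item[(S2)] Removing {\em trivial} rules, those with $h(r)\in b^+(r)$, does not
change the stable models.
\end{description}

We consider two ways for a stable model to be large. In both, the input is a
program $P$ and a non-negative integer $k$.
\begin{description}
\item[$\LSM$] (Many atoms) Does $P$ have a stable model with at least $|P|-k$
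atoms?
\item[$\GSM$] (Many generating rules) Does $P$ have a stable model with at
least $|P|-k$ generating rules, that is, with at most $k$ idle rules?
\end{description}
The problems $\#\LSM$ and $\#\GSM$ ask for the number of such models. The
problem $\GSM^=$ asks whether some stable model has exactly $k$ idle rules.

The problem $\LSM$ comes from \cite{tru02}. There it is solved in time
$O(2^{k+k^2}m)$, and finding an algorithm with running time $O(m+f(k))$ is
posed as an open problem. That paper also notes that a model with $|P|-k$ atoms
needs $|P|-k$ generating rules, which suggests $\GSM$. The second condition is
much weaker than the first, since it lets an atom be derived in any number of
ways.

The natural first guess for the cost of counting is $2^k$. The program
\[
x_i\leftarrow\n(\bar x_i),\qquad \bar x_i\leftarrow\n(x_i)
\qquad(1\le i\le k)
\]
has $2^k$ stable models, each with $|P|-k$ atoms. A matching algorithm can be
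derived from known results. Once the literals $\n(a)$ with $a\notin h(P)$ are
erased, the heads of the idle rules of a stable model meet every set
$\{h(r),a\}$ with $a\in b^-(r)$. They thus form a Horn backdoor in the sense of
Fichte and Szeider \cite{fs15}, whose method lists the stable models in time
$2^km^{O(1)}$.

We show that the guess is wrong. Let $\vph=(1+\sqrt5)/2$.
\begin{enumerate}
\item The problem $\#\GSM$ can be solved in time $O(k^2m\vph^k)$ for $k\ge1$
(Theorem \ref{th-alg}).
\item A smaller base is possible for $\#\GSM$ if and only if exhaustive search
can be beaten by an exponential factor in counting the satisfying assignments
of general Boolean circuits. A smaller base for the decision problem $\GSM^=$
would give such an improvement for circuit satisfiability (Theorems
\ref{th-lower} and \ref{th-equiv}).
\item An instance of $\#\LSM$ can be reduced to one of size $O(k^2)$ with the
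same answer, and solved in time $O(m+k^4\vph^k)$ on a word RAM (Theorems
\ref{th-kernel} and \ref{th-lsm}). Unless $\collapse$, the exponent 2 cannot be
lowered, and $\GSM$ has no polynomial kernel at all.
\end{enumerate}
We do not claim that $\vph$ is the best base for $\LSM$, $\#\LSM$ or $\GSM$.

To our knowledge, no bound better than that of \cite{tru02} has been stated for
$\LSM$, and the number of idle rules has not been studied as a parameter. Lonc
and Truszczy\'nski \cite{lt03} measured largeness against $|\At(P)|$ instead of
$|P|$, which makes the problem W[3]-hard. Cholewi\'nski and Truszczy\'nski
\cite{ct99} determined the maximum number of stable models in terms of $|P|$,
and we use their idea of splitting on whether a rule is generating. Graphs
whose vertices are rules appear in \cite{dt96}. We credit other borrowed
techniques where they are used.

Section \ref{sec-back} collects the background on circuits and kernels. Section
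\ref{sec-alg} presents the counting algorithm and Section \ref{sec-kernel} the
kernel. Section \ref{sec-lower} relates the base $\vph$ to circuit
satisfiability. We close with open problems.

\section{Exhaustive search and kernels}\label{sec-back}

Our algorithms are deterministic. They run on a RAM with words of
$\Theta(\log m)$ bits and bitwise operations, and atoms are given as
consecutive integers.

A {\em circuit} has $n$ inputs, binary NAND gates and one output. Its size $s$
is the number of its inputs and gates. The problem $\CSAT$ asks whether a
circuit accepts some input, and $\#\CSAT$ asks how many inputs it accepts. We
say that one of these problems has an {\em exponential speedup} if it can be
solved in time $c^ns^{O(1)}$ for some $c<2$. No speedup is known for either of
them. By a theorem of Williams \cite{wil13}, one would imply
$\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

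Lower bounds of our kind have usually been based on the Exponential Time
Hypothesis or its strong form. Recent preprints \cite{oai26,cla26} report
subexponential algorithms for CNF formulas of fixed width, which refute both.
They do not give a speedup for general circuits. We use neither those
hypotheses nor those algorithms.

A {\em kernel of size $g(k)$} for one of our problems is a polynomial-time
algorithm that maps $(P,k)$ to an instance $(P',k')$ with the same answer, in
which $P'$ has size at most $g(k)$. For counting problems the number of
solutions must be preserved, as in \cite{js23}. We need two known limits on
such reductions.

\begin{theorem}\label{th-known}
Unless $\collapse$, there is no polynomial-time many-one reduction, to any
problem, that maps
\begin{enumerate}
\item vertex cover instances with $n$ vertices to strings of
$O(n^{2-\epsilon})$ bits, for a fixed $\epsilon>0$ {\rm\cite{dm14}}, or
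\item CNF satisfiability instances with $n$ variables to strings of $n^{O(1)}$
bits {\rm\cite{fs11}}.
\end{enumerate}
\end{theorem}

\section{Counting stable models with at most $k$ idle rules}\label{sec-alg}

In this section we assume $1\le k\le|P|$, as larger values of $k$ can be
replaced by $|P|$. The algorithm first branches on rules, then on atoms, and
finally counts the models of a small CNF formula.

The golden ratio arises as in the classical search tree for vertex cover
\cite{df99}: one branch uses one unit of the budget $k$ and the other uses two.
There are two obstacles to this plan. A rule that we declare idle does not
disappear, because its body must be made false. And when the branching on rules
stops, exponentially many stable models may remain. We handle both by assigning
weights to subproblems, in the manner of measure and conquer \cite{fgk09}.

Call a rooted tree with weighted nodes {\em admissible} if every weight is at
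least 1, and the weights of the children of each node add up to at most the
weight of that node. The number of nodes on any level of such a tree is at most
the weight of the root.

Put $\gamma=7/6$. Besides $\vph^{-1}+\vph^{-2}=1$, we will use
\begin{equation}\label{eq1}
\gamma\vph^{-1}+\vph^{-3}<0.958,\qquad
\gamma\vph^{-1}+(\gamma\vph^{-1})^4<0.992,
\end{equation}
\begin{equation}\label{eq2}
\gamma^{-1}(1+\vph^{-4})<0.983,\qquad 2\vph^{-1}\gamma^{-2}<0.909.
\end{equation}

We begin with the last stage. No clause will mention a variable twice. A clause
is {\em long} if it has at least three literals. The point of the next lemma is
that the other clauses carry no weight.

\begin{lemma}\label{l-cnf}
Let $\Psi$ be a list of clauses over a set of variables $V$, of which $\ell$
are long. There is an admissible binary tree with root weight
$\vph^{|V|}\gamma^\ell$ and depth at most $|V|+|\Psi|$, whose leaves carry
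integers that add up to the number of assignments to $V$ satisfying $\Psi$.
These integers have absolute value at most $2^{|V|}$. Each node can be
processed in time $O((|V|+|\Psi|+1)^2)$.
\end{lemma}
Proof: A node consists of a formula, its set of unassigned variables and a
sign, which is positive at the root. Its weight is defined as for the root.
Assigning a variable divides the weight by at least $\vph$, since it creates no
long clause. We use the first of the following cases that applies.
\begin{enumerate}
\item There is an empty clause. The node is a leaf of value 0.
\item There is a unit clause. The only child makes its literal true.
\item There is a clause $l_1\vee l_2$. One child makes $l_1$ true. The other
makes $l_1$ false and $l_2$ true. The weight is multiplied by at most
$\vph^{-1}$ and $\vph^{-2}$, respectively.
\item There is a clause $C$ with at least four literals. One child drops $C$.
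The other drops $C$, makes all its literals false and reverses the sign. This
is inclusion--exclusion branching \cite{rnd09}. The factors are at most
$\gamma^{-1}$ and $\gamma^{-1}\vph^{-4}$.
\item Some variable occurs in two clauses. We branch on its value. Both clauses
have exactly three literals, so in each child both are satisfied or cease to be
long. Each factor is at most $\vph^{-1}\gamma^{-2}$.
\item There remain $j\ge0$ clauses on disjoint triples of the $v$ unassigned
variables. The node is a leaf, with value $7^j2^{v-3j}$ times its sign.
\end{enumerate}
The tree is admissible by (\ref{eq2}). Every step removes a variable or a
clause, and the other claims are immediate. \hfill$\Box$

\subsection*{Branching on rules}

Let $\pos(r)=\{h(r)\}\cup b^+(r)$. If $r$ is generating for a stable model $M$,
then $\pos(r)\subseteq M$ and $b^-(r)\cap M=\emptyset$. Hence $r$ is
{\em consistent}, by which we mean that $\pos(r)\cap b^-(r)=\emptyset$. The
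{\em conflict graph} $\Gamma$ has the consistent rules as vertices. Rules $r$
and $s$ are adjacent if $\pos(r)$ meets $b^-(s)$ or $\pos(s)$ meets $b^-(r)$.
For every stable model $M$, the set $G(P,M)$ is independent in $\Gamma$.

A node of the first stage is a pair $(L,I)$, where $L$ is a set of consistent
rules and $I$ is a set of isolated vertices of the induced subgraph
$\Gamma[L]$. It {\em represents} the stable models $M$ of $P$ such that
\[
I\subseteq G(P,M)\subseteq L.
\]
The rules of $D=P\setminus L$ are called {\em deleted}, and some of them are
{\em marked}. If $\mu$ rules are marked, the weight of the node is
$\vph^{k-|D|}\gamma^\mu$. Nodes with $|D|>k$ are discarded.

At the root, $I=\emptyset$ and the inconsistent rules are deleted and marked.
As long as $\Gamma[L]$ has maximum degree $\Delta\ge2$, we choose a vertex $r$
of that degree and form two children.
\begin{enumerate}
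\item[(a)] Delete $r$, and mark it if $\Delta\ge3$.
\item[(b)] Add $r$ to $I$ and delete its $\Delta$ neighbors. Mark them if
$\Delta\ge4$.
\end{enumerate}
The children partition the represented models according to whether $r$ is idle
or generating. A node with $\Delta\le1$ is called {\em final}.

\begin{lemma}\label{l-first}
The tree of the first stage is admissible. At every node, each unmarked deleted
rule has at most two neighbors among the non-isolated vertices of $\Gamma[L]$.
\end{lemma}
Proof: The two weight factors are $\vph^{-1}$ and $\vph^{-2}$ if $\Delta=2$.
They are $\gamma\vph^{-1}$ and $\vph^{-3}$ if $\Delta=3$, and
$\gamma\vph^{-1}$ and $(\gamma\vph^{-1})^\Delta$ if $\Delta\ge4$. Admissibility
follows from (\ref{eq1}).

A rule left unmarked in (a) has two neighbors in $L$. A rule left unmarked in
(b) has at most three, and one of them is $r$, which becomes isolated. Further
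down the tree the set of non-isolated vertices only shrinks. \hfill$\Box$

\medskip
Fix a final node $(L,I)$. A {\em link} is an ordered pair $(r,s)$ of
non-trivial rules of $L$ with $h(r)\in b^-(s)$. The two rules of a link are
adjacent, so neither has another neighbor in $L$. It follows that
\begin{description}
\item[(L)] if $(r,s)$ is a link, then the atom $h(r)$ occurs in $L$ only as the
head of $r$ and in the negative body of $s$.
\end{description}
Indeed, a rule $t\in L$ with $h(r)\in\pos(t)$ is adjacent to $s$, so $t=r$, and
$r$ is not trivial. A rule $t\in L$ with $h(r)\in b^-(t)$ is adjacent to $r$,
so $t=s$.

If both $(r,s)$ and $(s,r)$ are links, we call $\{r,s\}$ a {\em choice pair}
and $h(r),h(s)$ {\em choice atoms}. Let $p$ be the number of choice pairs. Let
$L_1$ be $L$ without the choice pairs, and let $L_0$ be $L_1$ without its
trivial rules. By (L), no choice atom occurs in $L_1$ or in a positive body in
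$L$. Also $I\subseteq L_1$. The links that do not come from choice pairs lie in
$L_0$ and are pairwise disjoint.

\begin{lemma}\label{l-split}
The stable models of $L$ are exactly the sets obtained as follows. Take a
stable model $M_0$ of $L_0$. For every choice pair that contains a rule
generating for $M_0$, add the head of one such rule. All models obtained from
the same $M_0$ have the same size, the same generating rules in $L_1$, and the
same number of generating rules in $L$.
\end{lemma}
Proof: Write a set of atoms as $M=M_0\cup Y$, where $Y$ consists of its choice
atoms and $M_0$ of the others. Then $G(L_1,M)=G(L_1,M_0)$. The rules in choice
pairs derive only choice atoms, and these derive nothing further. By (S1), $M$
is a stable model of $L$ if and only if $M_0$ is a stable model of $L_1$ and
$Y$ is the set of heads of those rules in choice pairs that are generating for
$M$. By (S2), we may replace $L_1$ by $L_0$ in the first condition.

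For a pair $\{r,s\}$, the second condition says, by (L), that $h(r)\in Y$ if
and only if $r$ is generating for $M_0$ and $h(s)\notin Y$, and symmetrically
for $h(s)$. Its solutions are those in the statement. Each added atom accounts
for exactly one generating rule, which gives the last claim. \hfill$\Box$

\subsection*{Branching on atoms}

The program $L_0$ may still have many stable models, since its links can be
joined into cycles by positive dependencies. The second stage lists those we
need. A node of this stage is a pair $(T,F)$ of disjoint sets of atoms,
initially empty. It represents the stable models $M_0$ of $L_0$ with
$T\subseteq M_0$ and $F\cap M_0=\emptyset$. Until the end of Lemma
\ref{l-unique}, all rules and links are those of $L_0$.

A rule $t$ is {\em dead} if $\pos(t)\cap F\ne\emptyset$, and {\em alive}
otherwise. A link $(r,s)$ with both rules alive is {\em settled} if
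$h(s)\in T$, and {\em open} otherwise. A rule is {\em active} if it is alive
and does not belong to a settled link. Define
\[
w=(\mbox{number of dead rules})+(\mbox{number of settled links}).
\]
Every dead rule is idle for every represented model, and so is at least one
rule of each settled link. Each choice pair also contains an idle rule in every
stable model of $L$. The corresponding stable models of $P$ therefore have at
least $|D|+p+w$ idle rules. We discard the node if this number exceeds $k$.
Otherwise its weight is $\vph^{k-|D|-w}\gamma^\mu$.

Suppose that there is an open link $(r,s)$ such that $h(s)\in b^+(t)$ for some
active rule $t$. Then $h(s)\notin T\cup F$, and we form two children by adding
$h(s)$ to $T$ or to $F$. If there is no such link, the node is {\em terminal}.

\begin{lemma}\label{l-second}
The tree of the second stage is admissible.
\end{lemma}
Proof: Adding $h(s)$ to $T$ settles $(r,s)$ and leaves the dead rules
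unchanged. So $w$ grows by at least 1.

Adding $h(s)$ to $F$ kills $s$ and $t$. These rules are distinct because $s$ is
not trivial, and neither was dead or in a settled link. Every settled link
either stays settled or acquires a dead rule, so its contribution to $w$ does
not fall. Hence $w$ grows by at least 2. \hfill$\Box$

\begin{lemma}\label{l-unique}
A terminal node represents at most one stable model of $L_0$. In time $O(m)$
one can find this model or determine that there is none.
\end{lemma}
Proof: Let $M_0$ be a represented model. We treat the atoms of $T$ as facts.
Let $H$ consist of the alive rules, except for the rules $s$ of those open
links $(r,s)$ for which $h(r)\in M_0$. We claim that
\begin{equation}\label{eq3}
M_0=\LM(T\cup\horn(H)).
\end{equation}
All generating rules lie in $H$, so (S1) gives the inclusion from left to
right. For the other inclusion we show that $M_0$ is a model of $\horn(H)$. Let
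$t\in H$ and $b^+(t)\subseteq M_0$. If $t$ is not blocked, then $h(t)\in M_0$.
Otherwise $t$ is blocked by the head of a generating rule $r$. Then $(r,t)$ is
a link with both rules alive. It is not open, because $t\in H$. So it is
settled, and $h(t)\in T\subseteq M_0$. This proves (\ref{eq3}).

It remains to find $H$ without knowing $M_0$. Let $A$ consist of the active
rules other than the second rules of open links. Put
\[
N=\LM(T\cup\horn(A)),
\]
\[
X=\{h(s)\colon(r,s)\mbox{ is open}\}\cup\{h(r)\colon(r,s)\mbox{ is settled}\}.
\]
Since $A\subseteq H$, we have $N\subseteq M_0$. No atom of $X$ occurs in the
positive body of an active rule. For the first part of $X$ this holds because
the node is terminal, and for the second it follows from (L). Hence $N\cup X$
is a model of $\horn(A)$. Every rule of $H\setminus A$ is the second rule of an
open link or belongs to a settled link, so its head is in $X\cup T$. Thus
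$N\cup X$ is a model of $T\cup\horn(H)$, and $M_0\subseteq N\cup X$.

If $(r,s)$ is open, then $h(r)\notin X$, because links are disjoint and $r$ is
the only rule with this head. So $h(r)\in M_0$ if and only if $h(r)\in N$.
Therefore $N$ determines $H$, and (\ref{eq3}) gives the only candidate for
$M_0$. We compute it and test whether it is a represented stable model.
\hfill$\Box$

\subsection*{The algorithm}

Let $M_0$ be the model found at a terminal node. Call a choice pair {\em free}
if both its rules are generating for $M_0$, and regard each free pair as a
Boolean variable. Let $V$ be the set of these variables. By Lemma
\ref{l-split}, the stable models of $L$ obtained from $M_0$ correspond
bijectively to the assignments to $V$.

By (S1), the stable models of $P$ represented by $(L,I)$ are the stable models
of $L$ for which all rules of $I$ are generating and all rules of $D$ are idle.
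The condition on $I$ depends only on $M_0$. For $t\in D$, each body literal
either has a value fixed by $M_0$ or is equivalent to a literal over $V$. So
the statement that $t$ is idle is either always true or is a clause over $V$,
possibly empty. Let $\Psi$ be the list of these clauses.

If the variable $\{r,s\}$ occurs in the clause of an unmarked rule $t$, then
the body of $t$ mentions one of the two heads, say $h(r)$. If the occurrence is
positive, $t$ is adjacent to $s$. If it is negative, $t$ is adjacent to $r$.
Both $r$ and $s$ are non-isolated in $\Gamma[L]$. By Lemma \ref{l-first}, only
marked rules can give long clauses. Since $|V|\le p\le k-|D|-w$, the root
weight in Lemma \ref{l-cnf} is at most
\begin{equation}\label{eq4}
\vph^{k-|D|-w}\gamma^\mu,
\end{equation}
which is the weight of the terminal node. We can now state the algorithm.

\begin{enumerate}
\item Generate the tree of the first stage.
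\item Below each final node $(L,I)$, generate the tree of the second stage.
\item At each terminal node, compute $M_0$. Abandon the node if $M_0$ does not
exist or some rule of $I$ is idle for it.
\item Construct $\Psi$. By Lemma \ref{l-split}, the stable models of $P$ given
by its satisfying assignments have a common size $i$ and a common number $j$ of
idle rules, both computable from $M_0$. If $j\le k$, count them by Lemma
\ref{l-cnf} and add the result to a counter $a_{i,j}$.
\end{enumerate}

Each branching in the first two stages partitions the represented models, and
discarded nodes lead to no model with at most $k$ idle rules. So each such
model is counted exactly once.

By Lemmas \ref{l-cnf}, \ref{l-first} and \ref{l-second} and by (\ref{eq4}), the
three stages together form one admissible tree. Its root has weight at most
$\vph^k$, since $\gamma<\vph$. Each stage has depth at most $k$; for the last
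one this follows from $|V|+|\Psi|\le p+|D|\le k$. Hence there are $O(k\vph^k)$
nodes.

To build $\Gamma$, we choose a maximal matching greedily. An edge between
unmatched rules is found in time $O(m)$, by looking for an atom in $\pos$ of
one of them and in $b^-$ of another. If we find $k+1$ disjoint edges, all
counts are 0. Otherwise at most $2k$ matched rules cover all edges, and we list
their neighbors in time $O(km)$. After that, every node can be processed in
time $O(km)$. We obtain the following result.

\begin{theorem}\label{th-alg}
Given a program $P$ and $k\ge1$, one can compute in time $O(k^2m\vph^k)$, for
all $i$ and all $j\le k$, the number of stable models of $P$ with $i$ atoms and
$j$ idle rules. In particular, $\#\GSM$, $\GSM$, $\GSM^=$ and $\#\LSM$ can be
solved within this time.
\end{theorem}

\section{Stable models with at least $|P|-k$ atoms}\label{sec-kernel}

In this section a stable model is {\em large} if it has at least $|P|-k$ atoms.
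We reduce $(P,k)$ in six steps. Step 3 is the familiar unfolding transformation
\cite{bd97}, Step 4 rests on an observation from \cite{tru02}, and Step 5
adapts Buss's rule for vertex cover \cite{bg93}. To {\em reject} means to
output a fixed instance with $k'=0$ and no stable models.

\begin{enumerate}
\item Compute $Z=\LM(\horn(P))$. Delete the rules $r$ with
$b^+(r)\not\subseteq Z$ and decrease $k$ by their number. Erase the literals
$\n(a)$ with $a\notin Z$. Now $\At(P)=h(P)=\LM(\horn(P))=Z$. Put $e=|P|-|Z|$,
and reject if $e>k$.
\item Let $B$ be the set of atoms that head at least two rules. Scan the rules.
Whenever a rule $r$ has $h(r)\notin B$ and $b^-(r)\not\subseteq B$, choose
$a\in b^-(r)\setminus B$ and add $h(r)$ and $a$ to $B$. Reject if this happens
more than $k-e$ times. Call the atoms of $B$, and the rules they head,
{\em basic}.
\item Each non-basic atom $a$ heads a unique rule $r_a$, and
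$b^-(r_a)\subseteq B$. Define $E(a)$ to consist of the literals over $B$ in the
body of $r_a$, together with the elements of $E(b)$ for all non-basic
$b\in b^+(r_a)$. The recursion is well founded, since each such $b$ is derived
before $a$ in $\horn(P)$. Replace each positive body occurrence of a non-basic
atom $b$ by $E(b)$. The body of $r_a$ becomes $E(a)$.
\item In each basic rule with more than $k+1$ negated atoms, keep only $k+1$ of
them.
\item If a literal occurs in the bodies of more than $k+1$ non-basic rules,
erase it from all but $k+1$ of these bodies.
\item Delete every non-basic rule whose body is empty and whose head occurs in
no body.
\end{enumerate}

\begin{lemma}\label{l-safe}
These steps preserve the number of large stable models.
\end{lemma}
Proof: (1) Before and after the step, the least model of every reduct is
contained in $Z$. For $M\subseteq Z$ the step does not change $\LM(P^M)$. So it
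preserves the stable models, and it also preserves $|P|-k$. From now on a large
model omits at most $k-e$ atoms of $Z$, which justifies the rejection.

(2) The sets $\{h(r),a\}$ added to $B$ are pairwise disjoint. No stable model
contains one of them, because $r$ is the only rule with head $h(r)$, and $a$
blocks it. If there are more than $k-e$ of them, no stable model is large.

(3) The step is a sequence of elementary changes. Each replaces an atom $b$ in
the positive body of a rule $t\ne r_b$ by the body of $r_b$. Fix $M$. Before
and after such a change, $b$ is in the least model of the reduct if and only if
$r_b$ is not blocked and $b^+(r_b)$ is contained in that least model. Hence
each of the two least models is a model of the other reduct, and they are
equal.

(4) A subset of $Z$ with at least $|P|-k$ elements meets every set of $k+1$
atoms of $Z$. It blocks the modified rules both before and after the step, so
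its reduct is unchanged.

(5) Let $M$ be a large stable model of the program before or after the step. It
has at most $k$ idle rules. Each affected literal retains $k+1$ occurrences, so
it is true in $M$. The same rules are therefore generating for $M$ in both
programs. Non-basic atoms occur in no positive body, so in both programs
$M\cap B$ is derived by the generating basic rules alone. In both, the
generating non-basic rules then derive exactly $M\setminus B$. By (S1), $M$ is
a stable model of both programs.

(6) Deleting such a fact removes its head from every stable model and lowers
$|P|$ by one. \hfill$\Box$

\begin{lemma}\label{l-size}
For $k\ge1$, the output has size $O(k^2)$ and parameter at most $k$. It can be
computed in time $O(mW+k^3)$, where $W=\lceil k/\log_2(m+2)\rceil$.
\end{lemma}
Proof: At most $e$ atoms head two or more rules. So $|B|\le e+2(k-e)$, and
there are $|B|+e\le2k$ basic rules. After Step 4, each has at most $2k$
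positive and $k+1$ negative body literals. There are at most $4k$ literals over
$B$, so after Step 5 the non-basic rules have at most $4k(k+1)$ body literals
in total. A non-basic rule survives Step 6 only if it contains one of these, or
if its head is one of the at most $2k(k+1)$ atoms negated in basic rules. The
size is thus $O(k^2)$.

Steps 1 and 2 take time $O(m)$. We store sets of literals over $B$ as bit
vectors of $O(W)$ words. Processing the atoms in the order of their derivation,
we carry out Step 3 with $O(m)$ unions. Writing out the basic rules and
applying Step 4 takes time $O(m+k^2)$. For Step 5 we scan the non-basic rules
and maintain a mask of the literals kept fewer than $k+1$ times so far. We
intersect each body with the mask. Only $O(k^2)$ intersections are non-empty,
and for each of them we write out the body and update the mask in time $O(k)$.
Step 6 takes time $O(m+k^2)$. \hfill$\Box$

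\medskip
The quadratic bound is essentially the best possible. Given a graph with $n$
vertices, take for each vertex $v$ one rule, with head $v$ and with the negated
neighbors of $v$ as its body. The stable models are the maximal independent
sets. So there is a stable model with at least $n-k$ atoms if and only if there
is a vertex cover of size at most $k$. For $k\le n$, a kernel of size
$O(k^{2-\epsilon})$ would encode this question in $O(n^{2-\epsilon}\log n)$
bits. With Theorem \ref{th-known}, this proves the following result.

\begin{theorem}\label{th-kernel}
The problems $\#\LSM$ and $\LSM$ have kernels of size $O(k^2)$. Unless
$\collapse$, they have no kernels of size $O(k^{2-\epsilon})$ for any
$\epsilon>0$.
\end{theorem}

If $m\ge\vph^k$, then $W=O(1)$. If $m<\vph^k$, then $mW=O(k\vph^k)$. In both
cases the kernel is computed in time $O(m+k\vph^k)$. Applying Theorem
\ref{th-alg} to it solves the open problem of \cite{tru02} mentioned in the
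introduction.

\begin{theorem}\label{th-lsm}
The problems $\#\LSM$ and $\LSM$ can be solved in time $O(m+k^4\vph^k)$ on a
word RAM. The hidden constant does not depend on $k$.
\end{theorem}

\section{Complexity of the problem $\#\GSM$}\label{sec-lower}

The usual simulation of a circuit by a program leaves rules idle at every gate.
To avoid this, we use the saturation technique that Eiter and Gottlob
\cite{eg95} introduced for disjunctive programs. Once the output is derived,
all atoms of the simulation become true, and all its rules become generating.
What remains is to guess the input with few idle rules. We do so in blocks, as
is common in reductions that preserve the base \cite{cyg16}.

A {\em $(q,d)$-selector} is a program $S$ with empty positive bodies, together
with a set $Y$ of {\em output} atoms that occur in no body, and distinct stable
models $K_\sigma$, $\sigma\in\{0,1\}^q$, such that:
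\begin{enumerate}
\item every $K_\sigma$ has exactly $d$ idle rules;
\item if $K$ is a stable model of $S$ and $K_\sigma\cap Y\subseteq K$, then
$K=K_\sigma$ or $K$ has fewer than $d$ idle rules.
\end{enumerate}
A selector is {\em rigid} if all its stable models have exactly $d$ idle rules.

\begin{lemma}\label{l-sel}
For all sufficiently large $d$ there is a $(q,d)$-selector with
$q\ge d\log_2\vph-O(\log d)$. For every positive $d$ divisible by $3$ there is
a rigid one with $q=\lfloor(d/3)\log_23\rfloor$.
\end{lemma}
Proof: The sum $\sum_{t\le d/2}\binom{d-t}{t}$ is the Fibonacci number
$F_{d+1}\ge\vph^{d-1}$. Choose $t$ with $\binom{d-t}{t}\ge\vph^{d-1}/d$. Put
$b=d-t$ and $q=\lfloor\log_2\binom bt\rfloor$. For $1\le i\le b$ take the rules
\[
x_i\leftarrow\n(\bar x_i),\qquad\bar x_i\leftarrow\n(x_i),\qquad
y_i\leftarrow\n(x_i),
\]
with outputs $y_i$. Stable models correspond to the sets $J$ of indices $i$ for
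which $x_i$ is true. The model given by $J$ has $b+|J|$ idle rules and contains
the outputs $y_i$ with $i\notin J$. Assign distinct $t$-element sets $J_\sigma$
to the words $\sigma$. The inclusion in condition 2 then means
$J\subseteq J_\sigma$, and both conditions hold.

For the second claim, take $d/3$ disjoint copies of the six rules
\[
x_i\leftarrow\n(x_{i+1}),\n(x_{i+2}),\qquad y_i\leftarrow\n(x_i)
\qquad(i\in\mathbb Z_3).
\]
There are $3^{d/3}$ stable models, each with $d$ idle rules. Their sets of
output atoms are distinct and of equal size, so any $2^q$ of them will do.
\hfill$\Box$

\medskip
Fix a $(q,d)$-selector with $q\ge1$, and let $C$ be a circuit with $n=gq$
inputs $z_{j,i}$, where $1\le j\le g$ and $1\le i\le q$. For each $j$ take a
fresh copy $S_j$ of the selector, with outputs $Y_j$ and models $K_{j,\sigma}$.
For each input or gate $v$ introduce atoms $v^0$ and $v^1$. Let $Q$ be the
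following Horn program, where a set in a body stands for the list of its
elements:
\begin{align*}
&u_{j,\sigma}\leftarrow K_{j,\sigma}\cap Y_j,\quad
\ok_j\leftarrow u_{j,\sigma},\quad
z_{j,i}^{\sigma_i}\leftarrow u_{j,\sigma}
&&\mbox{for all }j,\sigma,i;\\
&v^1\leftarrow v_1^0,\quad v^1\leftarrow v_2^0,\quad
v^0\leftarrow v_1^1,v_2^1
&&\mbox{for }v=\mathrm{NAND}(v_1,v_2);\\
&\sat\leftarrow o^1,\ok_1,\ldots,\ok_g
&&\mbox{for the output }o.
\end{align*}
The program $P_C$ consists of $S_1,\ldots,S_g$, the program $Q$, the
{\em saturation rules} $y\leftarrow\sat$ for all $y\in\bigcup_jY_j$, and the
constraint $f\leftarrow\n(f),\n(\sat)$. For a fixed selector its size is linear
in the size of $C$.

\begin{lemma}\label{l-red}
The number of stable models of $P_C$ with exactly $gd+1$ idle rules equals the
number of inputs accepted by $C$. If the selector is rigid, $P_C$ has no other
stable models.
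\end{lemma}
Proof: Let $U=\At(Q)\cup\bigcup_jY_j$. The saturation rules and $Q$ derive all
of $U$ from $\sat$. Because of the constraint, every stable model $M$ of $P_C$
omits $f$ and contains $\sat$. So it contains $U$.

The non-output atoms of $S_j$ occur only in $S_j$, and their rules mention no
other atoms. Hence the restriction of $M$ to these atoms is a stable model of
their rules, and it extends uniquely to a stable model $K^j$ of $S_j$. Thus
$M=U\cup K^1\cup\ldots\cup K^g$ for a unique tuple $(K^1,\ldots,K^g)$ of stable
models of the copies.

Conversely, take any such tuple and define $M$ by this formula. The idle rules
for $M$ are the constraint and, for each $j$, the rules of $S_j$ idle for
$K^j$. The generating rules of $S_j$ derive $K^j$. By (S1), $M$ is stable if
and only if the generating rules derive $\sat$. Saturation rules cannot be used
before $\sat$ is derived. So $M$ is stable if and only if $Q$ derives $\sat$
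from $\bigcup_jK^j$.

If $M$ is stable, then $Q$ derives every $\ok_j$. So for each $j$ there is a
word $\sigma$ with $K_{j,\sigma}\cap Y_j\subseteq K^j$. By the two selector
conditions, $M$ has at most $gd+1$ idle rules, with equality if and only if
each $K^j$ is of the form $K_{j,\sigma(j)}$.

For a tuple of this form, the same conditions show that $Q$ derives
$u_{j,\sigma}$ exactly when $\sigma=\sigma(j)$. By induction on the gates, $Q$
derives $v^\beta$ exactly when $v$ has value $\beta$ on the input
$\sigma(1)\cdots\sigma(g)$. So it derives $\sat$ exactly when $C$ accepts this
input. This proves the first claim. For a rigid selector every tuple gives
$gd+1$ idle rules, which proves the second. \hfill$\Box$

\begin{theorem}\label{th-lower}
\begin{enumerate}
\item If $\#\GSM$ can be solved in time $c^km^{O(1)}$ for some $c<\vph$, then
$\#\CSAT$ has an exponential speedup.
\item If $\GSM^=$ can be solved in time $c^km^{O(1)}$ for some $c<\vph$, or
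$\GSM$ for some $c<3^{1/3}$, then $\CSAT$ has an exponential speedup.
\item Unless $\collapse$, $\GSM$ has no kernel of size polynomial in $k$.
\end{enumerate}
\end{theorem}
Proof: We may assume $c>1$. If $c<\vph$, Lemma \ref{l-sel} gives a selector
with $c^{d/q}<2$. If $c<3^{1/3}$, it gives a rigid one. Given a circuit with
$n$ inputs and size $s$, add fewer than $q$ unused inputs to make their number
divisible by $q$. This multiplies the number of accepted inputs by a known
power of 2. Put $k=d\lceil n/q\rceil+1$.

By Lemma \ref{l-red}, the number of accepted inputs is the difference between
the answers to $\#\GSM$ for $(P_C,k)$ and $(P_C,k-1)$. The circuit is
satisfiable if and only if $(P_C,k)$ is a positive instance of $\GSM^=$. For a
rigid selector the same holds with $\GSM$. In each case the running time is
$(c^{d/q})^ns^{O(1)}$, which proves (1) and (2).

For (3), write a CNF formula with $n$ variables as a circuit and use any fixed
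rigid selector. Then $k=O(n)$, so a polynomial kernel would compress the
formula to $n^{O(1)}$ bits. Now apply Theorem \ref{th-known}. \hfill$\Box$

\medskip
Statement (1) has a converse. Following an idea of Paturi and Pudl\'ak
\cite{pp10}, we turn our own search into a circuit.

\begin{theorem}\label{th-equiv}
The problem $\#\GSM$ can be solved in time $c^km^{O(1)}$ for some $c<\vph$ if
and only if $\#\CSAT$ has an exponential speedup.
\end{theorem}
Proof: One direction is part of Theorem \ref{th-lower}. For the other, suppose
that $\#\CSAT$ can be solved in time $2^{\alpha n}s^{O(1)}$ with $\alpha<1$.
Consider the admissible tree of Section \ref{sec-alg}. The answer to $\#\GSM$
is the sum of the values of its leaves, where leaves outside the last stage
have value 0.

We give each node of weight $\Phi$ an interval of $\lfloor\Phi\rfloor$
integers. The interval of the root starts at 0. The children of a node receive
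consecutive disjoint subintervals of its interval, starting from the left. By
admissibility they fit and are non-empty. Each weight is $\vph^a\gamma^b$ with
integers $0\le a,b\le k$. It can be written as $(x+y\sqrt5)/z$ with integers of
$O(k)$ bits, so its integer part is computable in polynomial time.

Let $n=\lceil k\log_2\vph\rceil$. For $0\le t<2^n$, let $\nu(t)$ be the value
of the leaf whose interval starts at $t$, or 0 if there is no such leaf. One
can compute $\nu(t)$ in time $m^{O(1)}$ by following a single path from the
root. The answer is $\sum_t\nu(t)$, and $0\le\nu(t)+2^k\le2^{k+1}$.

For each of the $k+2$ bits of $\nu(t)+2^k$, construct a circuit of size
$m^{O(1)}$ that computes this bit from the $n$ bits of $t$. Counting the inputs
accepted by these circuits gives $\sum_t(\nu(t)+2^k)$, and hence the answer.
The total time is $(\vph^\alpha)^km^{O(1)}$. \hfill$\Box$

\section{Open problems and conclusions}

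Listing the stable models with at most $k$ idle rules can take $2^k$ steps.
Counting them takes $\vph^k$ steps up to a polynomial factor, and this base is
optimal exactly when $\#\CSAT$ has no exponential speedup. Two questions remain
open.

The first is the best base for the decision problem $\GSM$. If $\CSAT$ has no
exponential speedup, it lies between $3^{1/3}=1.442\ldots$ and $\vph$. Our
first selector does not help here, because its stable models with fewer idle
rules contain more output atoms and can derive $\sat$ without encoding an
input. An algorithm that exploits this kind of dominance might beat $\vph^k$.

The second is whether $\LSM$ can be solved in time $m^{O(1)}2^{o(k)}$. The
reduction of Section \ref{sec-lower} says nothing about it, since saturation
gives many atoms several generating rules. The reported subexponential
algorithms for satisfiability yield such a bound for vertex cover
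\cite{kun26}, which is a special case of $\LSM$. Our kernel leaves only $2k$
basic rules, but a reduction to satisfiability would still have to express,
with few variables, that the derivations among them are not circular.

\end{document}
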